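# Regression with Many Covariates Subject to Limits of Detection: Estimation without Complete Cases and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear regression on $d$ bounded covariates, each of which may fall below a limit of detection. The coefficient vector has bounded $\ell_1$ norm and at most $s$ nonzero slopes. Complete case analysis can then require a sample size exponential in $s$. We consider nonparametric classes of covariate distributions defined by a positivity condition, a geometric bound on interactions, and a bound $\lambda$ on the Dobrushin coefficient of the undetected values. Let $k=\log(1/\varepsilon)$. If $\lambda<1$, a constrained least squares estimator attains $\ell_1$ error $\varepsilon$ from $(2+s/k)^{Ck}\log d$ subjects, which is polynomial in $s$ at fixed accuracy. For sufficiently wide classes this is minimax optimal apart from the constant $C$, whereas for every $\lambda>1$ the minimax sample size is $e^{\Theta(s+k)}\log d$. The results concern sample size and not computing time.

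## 1. Introduction

Exposure studies measure panels of chemicals, and each chemical has a limit of detection below which its value is not reported. In the survey analysed by Kong and Nan (2016), 27.8% of the values of one arsenic species are undetected. If fifty analytes were independently undetected at that rate, fewer than one subject in ten million would have a complete record. This article asks whether the regression of a health outcome on such a panel can be estimated without a parametric model for the exposures.

Complete case analysis is valid without any covariate model, and substituting constants for the undetected values is generally biased (Nie et al., 2010). Likelihood methods use every subject but need a model below the limits. May et al. (2011) used parametric models. Kong and Nan (2016) argued that a nonparametric treatment gives nothing beyond complete case analysis, and extrapolated past the limit with an accelerated failure time model. They left several censored covariates for future work, and Chen et al. (2022) extended their approach to a fixed number of them.

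Results in growing dimension rely on other structure. Loh and Wainwright (2012) and Goel et al. (2019) corrected estimating equations for entries that are missing independently of the data; see also Ray Choudhury et al. (2026) on logistic regression with missing covariates. Such corrections are unavailable here, because a value below a limit is never seen. Bhattacharyya et al. (2025) handled coordinatewise censoring with polynomially many observations when the distribution is Gaussian. Ayme et al. (2022) studied prediction within missingness patterns, and Moitra et al. (2021) studied sampling from high-temperature Markov random fields with unobserved nodes. We know of no earlier estimator of the coefficients that avoids the exponential cost under detection limits with a nonparametric, dependent covariate distribution.

We extrapolate in the number of undetected covariates instead of along the concentration axis. Under the conditions summarized in the abstract, with $\lambda<1$, the regression of the response on the observed record is analytic in the fraction of undetected covariates, uniformly in the dimension. It can therefore be continued to complete records even if the sample contains none. When $\log d\le n^{1/2}$, this raises the number of relevant covariates that can be handled from $O(\log n)$ to $n^{o(1)}$. For sufficiently wide classes we prove that $n^{o(1)}$ is the exact limit and that the gain disappears as soon as $\lambda>1$.

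Several ingredients are borrowed. The coefficient $\lambda$ and the contraction of first differences are due to Dobrushin (1968). Analyticity under weak dependence is a classical theme (Dobrushin and Shlosman, 1987), and we prove the dimension-free form that we need. The continuation step is the interpolation device of Barvinok (2016, Section 2.2). Extrapolation in the amount of corruption also underlies Cook and Stefanski (1994) and population recovery (Polyanskiy et al., 2017). We use expansions in products of step functions, as in Fang et al. (2021), and moment matching, as surveyed by Wu and Yang (2020).

## 2. A nonparametric approach

Let $Z\in[0,1]^d$ be the covariate vector and $L_j\in[0,1)$ the known limits. A fully observed covariate has $L_j=0$. The *record* $W$ has coordinates $W_j=Z_j$ if $Z_j\ge L_j$, and $W_j=-1$ otherwise. We observe $n$ independent copies of $(Y,W)$. Given $Z$, the response has density
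$$
f_\varpi(y)=\exp[\{y\varpi-b(\varpi)\}/\phi+c(y,\phi)],\qquad \varpi=\beta+\gamma'Z. \tag{1}
$$
The dispersion $\phi$ is fixed, and the family is nondegenerate and defined for all real $\varpi$. This covers normal, logistic and Poisson regression. Write $\theta=(\beta,\gamma')'$ and $\mu_\theta(z)=\dot b(\beta+\gamma'z)$. The true value satisfies $|\theta_0|_1\le R$, and $\gamma_0$ is supported on an unknown set $S_0$ of size $s$. The dense case $s=d$ is included.

Let $\pi_j(\cdot\mid z_{-j})$ be the distribution of $Z_j$ given the other covariates and given $Z_j<L_j$. For a record $w$ and $l\ne j$, let $c_{jl}(w)$ be the supremum of the total variation distance between $\pi_j(\cdot\mid z_{-j})$ and $\pi_j(\cdot\mid z'_{-j})$, over $z,z'$ that have record $w$ and differ only in coordinate $l$. It is zero if $l$ is detected. Our main assumption is
$$
\sum_{l\ne j}c_{jl}(w)\le\lambda\qquad\text{for all }j\text{ and }w. \tag{2}
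$$
Thus $\lambda$ measures only the influence of undetected values on one another. We also assume that each covariate can be detected, with some spread, whatever the rest of the record, and that the interactions of order $i$ in $\pi_j$ have total size at most $K^i$. The Appendix states these assumptions as Conditions 1–3.

The leading example is the *pairwise model*
$$
\mathrm{pr}(Z\in dz)\propto H(w)\exp\Big\{\sum_{j<l}\psi_{jl}(z_j,z_l)\Big\}\prod_j\eta_j(dz_j), \tag{3}
$$
where $w$ is the record of $z$. The probability measures $\eta_j$, the bounded potentials $\psi_{jl}$ and the positive function $H$ are all unknown. In particular, the shape of each covariate's distribution below its limit is unrestricted.

## 3. The constrained least squares method

For two points $v,w$ of a product space, let $v^T$ be $v$ with its coordinates in $T$ replaced by those of $w$. Define the mixed difference
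$$
D_Bg(v,w)=\sum_{T\subset B}(-1)^{|B\setminus T|}g(v^T).
$$
For a function $g$ of the record and $0<r\le1$, put
$$
\|g\|_r=\sup_{v,w}\sum_{B\subset\{1,\dots,d\}}r^{|B|}\frac{|D_Bg(v,w)|}{\prod_{j\in B}|v_j-w_j|},
$$
with $0/0=0$. The estimator $(\hat S,\hat\theta,\hat g)$ minimizes $\sum_i\{Y_i-g(W_i)\}^2$ over triples $(S,\theta,g)$ such that:

(a) $|S|=s$, $|\theta|_1\le R$, and $\gamma$ is supported on $S$;

(b) $g(w)=\mu_\theta(w)$ whenever all the covariates in $S$ are detected in $w$;

(c) $\|g\|_r\le M$.

The constraint set is compact by the Arzelà–Ascoli theorem. Every subject contributes to the criterion, and no covariate distribution is estimated. Constraint (c) carries information from the records that occur to those in (b), which need not occur.

For comparison we define complete case analysis when $S_0$ is unknown. For two pairs satisfying (a), let $\Delta_n(S,\theta;S',\theta')$ be the sample mean of
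$$
1(S\cup S'\text{ is detected})\,[\{Y-\mu_\theta(W)\}^2-\{Y-\mu_{\theta'}(W)\}^2].
$$
Let $(\tilde S,\tilde\theta)$ minimize $\max_{S',\theta'}\Delta_n(S,\theta;S',\theta')$. For $s=d$ this is least squares on the complete cases.

## 4. Minimax properties

Positive constants $c,C$ may change from line to line. They depend on the family (1) and on the constants in the assumptions, but not on $n,d,s$ or $\varepsilon$. Let $d\ge2$ and $u_n=\log(nd)/n$.

**Theorem 1** (Risk bounds). *(i) Suppose Conditions 1–3 hold with $\lambda<1$. There are $r$ and $M$, depending only on $\lambda,K,R$ and the family, such that for all integers $p\ge1$, with constants free of $p$,*
$$
E|\hat\theta-\theta_0|_1\le Ce^{-cp}+\{C(1+s/p)\}^p\,u_n^{\,c}.
$$
*(ii) Under Condition 1 alone, $E|\tilde\theta-\theta_0|_1\le C\tau^{-s}(su_n)^{1/4}$.*

Let $n^*(\varepsilon)$ be the least $n$ for which some estimator has $\ell_1$ error at most $\varepsilon$ with probability at least $2/3$, for every $\theta_0$ as in Section 2 and every covariate distribution satisfying Conditions 1–3.

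**Theorem 2** (Minimax sample size and threshold). *Let all $L_j=1/2$. Fix $q\in(0,1)$, $0<\tau\le(1-q)/8$, $R\ge2$ and $\lambda\ge0$ with $\lambda\neq1$, and let $K$ be sufficiently large in terms of $q$ and $\lambda$. There is $\varepsilon_0>0$ such that, for all $2\le s\le d$ and $\varepsilon\le\varepsilon_0$, with $k=\log(1/\varepsilon)$,*
$$
\begin{aligned}
(2+s/k)^{ck}&\le n^*(\varepsilon)/\log d\le(2+s/k)^{Ck}&&\text{if }\lambda<1,\\
e^{c(s+k)}&\le n^*(\varepsilon)/\log d\le e^{C(s+k)}&&\text{if }\lambda>1.
\end{aligned}
$$
*The lower bounds hold even if it is known that the $W_j$ are independent, each undetected with probability $q$ and otherwise uniform on $[1/2,1]$.*

The threshold is thus the same at every non-detection rate. Above it, complete case analysis is optimal apart from the constant in the exponent.

**Corollary.** *In the setting of Theorem 2, let $s$ and $d$ vary with $n$ subject to $\log d\le n^{1/2}$. If $\lambda<1$, a uniformly $\ell_1$-consistent estimator exists if and only if $\log s=o(\log n)$. If $\lambda>1$, its existence requires $s=O(\log n)$.*

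Neither obstruction depends on interactions of high order.

**Theorem 3** (Pairwise models). *Take $L_j,q,\tau,R$ as in Theorem 2, let $2\le s\le d$, and restrict the class to distributions of the form (3).*

*(i) If $\lambda\ge0$ and $K\ge11$, then for every integer $p\ge1$ there are $\varepsilon_p,c_p>0$ with $n^*(\varepsilon_p)\ge c_ps^{p/4}\log d$.*

*(ii) If $\lambda>3/q$ and $K\ge17\lambda$, there is $\varepsilon_1>0$ with $n^*(\varepsilon_1)\ge ce^{cs}\log d$.*

The main step for Theorem 1 is that resampling an undetected value does not increase a norm involving mixed differences of all orders. This shows that $E(Y\mid W)$ satisfies (c). For $\lambda>1$ we construct undetected values whose total cancels the effect of another covariate, up to an exponentially small error, at all typical numbers of non-detects. The proofs are in the Supplementary Material.

## 5. Discussion

Theorem 1 does not need linearity below the limits. Its proof is unchanged if $Z_j$ in (1) is replaced, when $Z_j<L_j$, by any unknown measurable function of $Z_j$ with values in $[0,1]$.

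Conditions 2 and 3 concern values that are never seen, and cannot be checked from the records alone. Neither can be dropped from Theorem 1(i). For Condition 3 this is Theorem 2, and for Condition 2 see Section S3.1.

The constants in the exponents are not matched, and those given by the proof of Theorem 1 are very large. We provide no efficient algorithm for $\hat\theta$. The case $\lambda=1$ is open, as is the range $1\le\lambda\le3/q$ for the exponential bound within pairwise models. The distributions used in Sections S3.3 and S4.2 are irregular below the limits, so smoothness assumptions there might move the threshold. Unbounded covariates are not covered.

## Appendix: regularity conditions

For $z,z'\in[0,1]$, let $|z-z'|_j=|z-z'|$ if both are at least $L_j$, and $|z-z'|_j=1(z\ne z')$ otherwise. For a function $F$ on $[0,1]^d$, let $[F]_A$ be the least constant such that
$$
\|D_AF(z,z')\|\le[F]_A\prod_{j\in A}|z_j-z'_j|_j\qquad\text{for all }z,z',
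$$
and put $I_i(F)=\sum_{|A|=i}[F]_A$. For measures, $\|\cdot\|$ is the total mass norm, so total variation distance is half the norm of the difference.

**Condition 1.** There is $\tau>0$ with the following property. For each $j$ there are $t_j\in[0,1]$ and probability measures $\nu_j^-$ on $[L_j,t_j-\tau]$ and $\nu_j^+$ on $[t_j+\tau,1]$ such that, almost surely, $\mathrm{pr}(W_j\in\cdot\mid W_{-j})\ge\tau\nu_j^\pm$ for both signs.

**Condition 2.** For each $j$ with $L_j>0$, a version of $\pi_j$ satisfies $I_i(\pi_j)\le K^i$ for all $i\ge1$.

**Condition 3.** These versions satisfy (2).

**Remark.** Consider model (3), with $\psi_{lj}(z',z)=\psi_{jl}(z,z')$. Condition 1 holds if $H=1$, the sums $\sum_l\sup|\psi_{jl}|$ are uniformly bounded, and the $\eta_j$ give uniformly positive mass to two uniformly separated detected intervals.

For Condition 2, suppose that $|\psi_{jl}(v,z)-\psi_{jl}(v,z')|\le b_{jl}|z-z'|_l$ for $v<L_j$, with $\sum_lb_{jl}\le\Lambda$. Restrict $\eta_j$ to $[0,L_j)$. The map $u\mapsto e^u\eta_j/\int e^ud\eta_j$ is holomorphic on bounded functions with $|\mathrm{Im}\,u|\le1$, and has norm at most $1/\cos1<2$ there. Lemma 1 below gives $I_i(\pi_j)\le2(e\Lambda)^i$, so Condition 2 holds with $K=2e\Lambda$, however large $\Lambda$ is.

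Along an exponential tilt by $tu$, a distribution moves in total variation at speed $E|u-Eu|/2\le\mathrm{osc}(u)/4$. Hence Condition 3 holds with
$$
\lambda=\frac14\max_j\sum_{l\ne j}\ \sup_{v,v'<L_j;\ z,z'<L_l}|\psi_{jl}(v,z)-\psi_{jl}(v',z)-\psi_{jl}(v,z')+\psi_{jl}(v',z')|.
$$
For $\psi_{jl}=\alpha_{jl}z_jz_l$ this is $\max_j\sum_l|\alpha_{jl}|L_jL_l/4$. With limits of $0.1$, any fixed bound below 400 on the absolute row sums gives $\lambda<1$.

## Supplementary Material

We use symmetrization, the Rademacher contraction inequality, the maximal inequality for finite classes, and the inequalities of Hoeffding, Pinsker and Fano in their textbook forms (Wainwright, 2019).

### S1. Technical lemmas

**Lemma 1.** *Let $u(z)=\sum_ju_j(z_j)$ take values in a complex Banach space, with $\|u_j(z)-u_j(z')\|\le b_j|z-z'|_j$ and $\sum_jb_j\le\Lambda$. Let $\Phi$ be holomorphic and bounded in norm by $M_0$ within distance $\rho$ of a convex set containing the range of $u$. Then $I_i(\Phi\circ u)\le M_0(e\Lambda/\rho)^i$ for $i\ge0$.*

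*Proof.* For $|A|=i\ge1$, the mixed difference is an average over $[0,1]^A$ of the $i$th derivative of $\Phi$ applied to the increments of the $u_j$, $j\in A$. Cauchy's estimate on a polydisc with radii $\rho/i$ gives $[\Phi\circ u]_A\le M_0(i/\rho)^i\prod_{j\in A}b_j$. The products sum to at most $\Lambda^i/i!$, and $i^i/i!\le e^i$. ∎

**Lemma 2.** *Suppose Conditions 2 and 3 hold with $\lambda<1$ and $K\ge1$. Let $F$ be measurable with $I_i(F)\le M_0K^i$ for $i\ge0$. Put $\rho=(1-\lambda)/(10K^2)$ and $r=\rho^2$. Then $E\{F(Z)\mid W=w\}$ has a version $g$ with $\|g\|_r\le2M_0$. If $F$ is constant on the set of $z$ with record $w$, then $g(w)$ is that constant.*

*Proof.* Introduce variables $\xi_j\in[0,L_j)$, with a single dummy value when $L_j=0$. Set $z_j=\xi_j$ if $w_j=-1$ and $z_j=w_j$ otherwise, so that functions of $z$ become functions of $(w,\xi)$. Fix two records $w,w'$. Let $D_{A,B}$ be the mixed difference from $(w,\xi)$ to $(w',\xi')$ in the coordinates $\xi_A$ and $w_B$. Define
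$$
\langle F\rangle_{A,B}=\sup_{\xi,\xi'}\frac{\|D_{A,B}F\|}{\prod_{j\in B}|w_j-w_j'|},\qquad
\mathcal N(F)=\sum_{A,B}\rho^{|A|}r^{|B|}\langle F\rangle_{A,B}.
$$

In each coordinate $j\in A\cup B$, the operation $D_{A,B}$ either vanishes or is, up to sign, one difference between two values of $z_j$. Their distance in $|\cdot|_j$ is at most 1, and is at most $|w_j-w_j'|$ when $j\in B$. Thus $\langle F\rangle_{A,B}\le[F]_{A\cup B}$. Since $\rho+r+\rho r\le3\rho$ and $3K\rho\le1/2$,
$$
\mathcal N(F)\le\sum_{i\ge0}(3\rho)^iI_i(F)\le2M_0.
$$
Apply the same bound to $\pi_j$, except that the terms with $|A|=1$ and $B=\emptyset$ are bounded by Condition 3. For every pair of records we obtain
$$
\sum_{(A,B)\ne(\emptyset,\emptyset)}\rho^{|A|}r^{|B|}\langle\pi_j\rangle_{A,B}
\le2\lambda\rho+2K\rho^2+18K^2\rho^2\le2\rho. \tag{S1}
$$

Let $\Pi_jF(w,\xi)=\int F(w,\xi_{-j},t)\,\pi_j(dt\mid z_{-j})$, with $\Pi_j$ the identity when $L_j=0$. This is again a function of $z$, and it is free of $\xi_j$. So $D_{A,B}\Pi_jF=0$ if $j\in A$. For $j\notin A$, apply the identity $F'\pi'-F\pi=(F'-F)\pi'+F(\pi'-\pi)$ in each coordinate to get
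$$
D_{A,B}\Pi_jF=\sum_{A_1\subset A,\ B_1\subset B}\int D_{A_1,B_1}F\big|_{\xi_j=t}\ \widetilde D_{A\setminus A_1,B\setminus B_1}\pi_j(dt). \tag{S2}
$$
The tilde means that the coordinates $\xi_{A_1}$ and $w_{B_1}$ are first set to their primed values. The differences of $F$ always refer to the original pair $(w,w')$.

Divide (S2) by $\prod_{l\in B}|w_l-w_l'|$. The term $(A_1,B_1)=(A,B)$ is an average, so it is at most $\langle F\rangle_{A,B}$. In every other term the signed measure has mass zero, so the integral is at most half its norm times the oscillation of the integrand in $t$. That term is therefore at most
$$
\tfrac12\langle F\rangle_{A_1\cup\{j\},B_1}\,\langle\pi_j\rangle_{A\setminus A_1,B\setminus B_1},
$$
where the last factor is computed for the pair $(w^{B_1},w')$. Sum first over $(A\setminus A_1,B\setminus B_1)$, using (S1). This gives
$$
\mathcal N(\Pi_jF)\le\sum_{A\not\ni j,\,B}\rho^{|A|}r^{|B|}\big\{\langle F\rangle_{A,B}+\rho\langle F\rangle_{A\cup\{j\},B}\big\}=\mathcal N(F).
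$$
Hence $\mathcal N(\Pi^tF)\le2M_0$ for all integers $t\ge0$, where $\Pi=d^{-1}\sum_j\Pi_j$.

Put $O(F)=\sum_l\langle F\rangle_{\{l\},\emptyset}$. The first-order case of (S2) gives $O(\Pi_jF)\le O(F)-(1-\lambda)\langle F\rangle_{\{j\},\emptyset}$, and so $O(\Pi F)\le\{1-(1-\lambda)/d\}O(F)$. The oscillation of $\Pi^tF(w,\cdot)$ thus tends to zero, while its supremum decreases and its infimum increases. It therefore converges to a constant $g(w)$, which has the last property in the lemma. Passing to the limit in the terms with $A=\emptyset$ gives $\|g\|_r\le2M_0$.

Finally, $\Pi_jF(Z)=E\{F(Z)\mid Z_{-j},W_j\}$. Thus $E\{\Pi^tF(Z)\mid W\}=E\{F(Z)\mid W\}$ for all $t$, and bounded convergence identifies $g$. ∎

**Lemma 3.** *There are weights $\omega_{ip}\in[0,1]$ and constants $c,C$, depending only on $r$, such that for all records $v,w$ and all $p\ge1$,*
$$
\Big|g(w)-\sum_{|B|\le p}\omega_{|B|p}D_Bg(v,w)\Big|\le Ce^{-cp}\|g\|_r.
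$$

*Proof.* The polynomial $Q(t)=\sum_Bt^{|B|}D_Bg(v,w)$ satisfies $Q(1)=g(w)$. For $t\in[0,1]$ it equals $Eg(U)$, where independently $U_j=w_j$ with probability $t$ and $U_j=v_j$ otherwise. Let $U'$ make the opposite choice in each coordinate. Expanding the product measure gives
$$
Q(t+u)=\sum_Bu^{|B|}E\{\pm D_Bg(U,U')\}
$$
for complex $u$. As $|v_j-w_j|\le2$, we have $|Q|\le\|g\|_r$ within distance $r/2$ of $[0,1]$.

Put $\sigma=r/4$, $\alpha=1-e^{-1/\sigma}$ and $\varphi(u)=-\sigma\log(1-\alpha u)$. Then $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi$ has nonnegative Taylor coefficients. On the disc of radius $\rho_1=(1-e^{-1-1/\sigma})/\alpha>1$,
$$
-\sigma\log2\le\mathrm{Re}\,\varphi\le1+\sigma,\qquad|\mathrm{Im}\,\varphi|\le\sigma\pi/2,
$$
so $\varphi$ stays within $r/2$ of $[0,1]$. The $i$th Taylor coefficient of $Q\circ\varphi$ is therefore at most $\rho_1^{-i}\|g\|_r$ in modulus. Truncate this series at degree $p$ and evaluate at 1. This proves the claim, with $\omega_{ip}$ the sum of the coefficients of $\varphi^i$ up to degree $p$. ∎

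**Lemma 4.** *Let $w_1,\dots,w_n$ be records, $a_1,\dots,a_n$ real numbers and $\sigma_1,\dots,\sigma_n$ independent random signs. With constants depending only on $r$,*
$$
E\sup_{\|g\|_r\le M}\Big|\frac1n\sum_i\sigma_ia_ig(w_i)\Big|\le CM\Big(\frac1n\sum_ia_i^2\Big)^{1/2}u_n^{\,c}.
$$

*Proof.* In coordinate $j$, form a grid from the $n$ given values and the two endpoints of the record space. Let $\ell_j\le2$ be its length. Independently for each $j$, choose consecutive grid points $T_j<T_j'$ with probability $(T_j'-T_j)/\ell_j$. Put $\zeta_j(w,t)=\ell_j\{1(w>t)-\mathrm{pr}(T_j>t)\}$. Telescoping shows that any function $h$ on the grid satisfies
$$
h(w)-Eh(T_j)=E\Big\{\frac{h(T_j')-h(T_j)}{T_j'-T_j}\,\zeta_j(w,T_j)\Big\}.
$$
Applying this in each coordinate of $B$ gives, for $w$ on the product grid,
$$
ED_Bg(T,w)=E\Big\{\frac{D_Bg(T,T')}{\prod_{j\in B}(T_j'-T_j)}\prod_{j\in B}\zeta_j(w_j,T_j)\Big\}.
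$$

Now average Lemma 3 over $v=T$. On the grid, $g$ is within $CMe^{-cp}$ of $M(2/r)^p$ times the absolutely convex hull of the functions $\prod_{j\in B}\{\zeta_j(\cdot,t_j)/2\}$ with $|B|\le p$. These functions are bounded by 1, and there are at most $\{1+d(n+1)\}^p$ of them. The maximal inequality gives the stated bound with $e^{-cp}+(2/r)^p(pu_n)^{1/2}$ in place of $u_n^c$. If $u_n<1/2$, take $p$ to be the ceiling of a small multiple of $\log(1/u_n)$. Otherwise the claim follows from $|g|\le M$. ∎

### S2. Proof of Theorem 1

#### S2.1. Consequences of Condition 1

Let $(S,\theta)$ satisfy (a), and put $S^*=S\cup S_0$. Let $W$ be a new record. Form $V$ from $W$ by replacing each coordinate $j\in S^*$ with an independent draw from $\nu_j^+$ or $\nu_j^-$, the signs being fixed.

Replacing one coordinate maps the law of $W$ to a law that is at most $\tau^{-1}$ times it, and this map preserves order between measures. By iteration,
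$$
E|h(W^T)|\le\tau^{-|T|}E|h(W)|\qquad(T\subset S^*), \tag{S3}
$$
where $W^T$ takes its coordinates in $T$ from $V$.

The difference of the two linear predictors at $V$ can be written as $e_0+\sum_{j\in S^*}(\gamma_j-\gamma_{0j})(V_j-t_j)$. Here $|\theta-\theta_0|_1\le|e_0|+2|\gamma-\gamma_0|_1$. Choose the signs so that all the terms have the same sign as $e_0$. Since $\ddot b$ is bounded below on $[-R,R]$, the variable $\mu_\theta(V)-\mu_{\theta_0}(V)$ then has constant sign, and
$$
|\mu_\theta(V)-\mu_{\theta_0}(V)|\ge c|\theta-\theta_0|_1. \tag{S4}
$$

#### S2.2. Proof of (i)

The function $\dot b$ is holomorphic near $[-R,R]$. By Lemma 1, after enlarging $K$, we have $I_i(\mu_{\theta_0})\le M_0K^i$ for all $i\ge0$. Take $r$ from Lemma 2 and $M=2M_0$. That lemma provides a version $g_0$ of $E(Y\mid W)$ for which $(S_0,\theta_0,g_0)$ satisfies (a)–(c).

Put $h=\hat g-g_0$, and let $\|h\|_{L_2}$ be its norm under the law of $W$. The definition of the estimator gives
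$$
\|h\|_{L_2}^2\le2\sup_{\|g\|_r\le M}|(\mathbb P_n-P)(g^2-2Yg)|.
$$
Apply symmetrization, contraction, and Lemma 4 with $a_i=1$ and $a_i=Y_i$. Since $EY^2\le C$, we obtain $E\|h\|_{L_2}\le Cu_n^c$.

Condition on the sample and construct $V$ for $(\hat S,\hat\theta)$. By (b), $h(V)=\mu_{\hat\theta}(V)-\mu_{\theta_0}(V)$. Also $\|h\|_r\le2M$, and $D_Bh(W,V)=0$ unless $B\subset S^*$. By (S4), Lemma 3 and (S3),
$$
c|\hat\theta-\theta_0|_1\le E|h(V)|\le Ce^{-cp}+\sum_{i\le p}\binom{2s}{i}(1+\tau^{-1})^i\,\|h\|_{L_2}.
$$
Use $\sum_{i\le p}\binom{2s}i\le\binom{2s+p}p\le\{e(1+2s/p)\}^p$ and take expectations. ∎

#### S2.3. Proof of (ii)

Let $\Delta=E\Delta_n$ and $U_n=\sup|\Delta_n-\Delta|$. There are at most $d^{2s}$ pairs of supports, each with a $1/n$-net of parameters of size at most $(Cn)^{2s+2}$. The summands of $\Delta_n$ are bounded by $C(1+|Y|)$ and are Lipschitz in the parameters with the same constant. Symmetrization and the maximal inequality give $EU_n\le C(su_n)^{1/2}$.

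The function $\Delta$ is antisymmetric in its two pairs. By (S3) and (S4),
$$
\Delta(S,\theta;S_0,\theta_0)=E\big[1(S^*\text{ is detected})\{\mu_\theta(W)-\mu_{\theta_0}(W)\}^2\big]\ge c\tau^{2s}|\theta-\theta_0|_1^2.
$$
Hence $\max\Delta_n(S_0,\theta_0;\cdot)\le U_n$, and so $\Delta(\tilde S,\tilde\theta;S_0,\theta_0)\le2U_n$. The result follows from Jensen's inequality. ∎

### S3. Proof of Theorem 2 and the Corollary

If $n=A\log d$ with $A\ge2$, then $u_n\le C(\log A)/A$. The upper bounds follow from Theorem 1, with $p=\lceil Ck\rceil$ in part (i).

#### S3.1. Reduction of the lower bounds to testing

Give $W$ the distribution in the theorem. Condition 1 holds with $t_j=3/4$ and with $\nu_j^-,\nu_j^+$ uniform on $[1/2,5/8]$ and $[7/8,1]$.

Call the first $m=\lfloor s/2\rfloor$ covariates the *block*, and let $N$ be the number undetected among them. Undetected covariates outside the block equal zero. For $J>m$ and $0<\kappa\le1$, take
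$$
\varpi=\kappa Z_J+m^{-1}\sum_{j\le m}Z_j.
$$
Put $x=z_J1(z_J\ge1/2)$, which is a function of the record and equals $Z_J$ almost surely. Each construction below specifies the law of the undetected block values in terms of $N$ and $\kappa x$. Let $P_J$ be the resulting law of $(Y,W)$, and let $P_0$ be the law for $\kappa=0$. We claim that
$$
\max_J\|P_J-P_0\|\le\delta\quad\Longrightarrow\quad n^*(\varepsilon)\ge c\delta^{-1/2}\log d\quad\text{for }\varepsilon<\kappa/2. \tag{S5}
$$

Given $W$, both densities of $Y$ are mixtures of $f_\varpi$ over $\varpi\in[0,2]$, so their log ratio is at most $C(1+|y|)$ in modulus. By the Cauchy–Schwarz inequality,
$$
\mathrm{KL}(P_J,P_0)\le C\int(1+|y|)\,d|P_J-P_0|\le C\delta^{1/2}.
$$
There are at least $d/2$ values of $J$, and all the parameters are at least $\kappa$ apart. Fano's inequality for large $d$, and Pinsker's inequality for bounded $d$, show that success probability $2/3$ requires $n\delta^{1/2}\ge c\log d$. This proves (S5).

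Setting all undetected values to zero and $\kappa=3\varepsilon$ gives $\delta\le C\varepsilon$. Hence
$$
n^*(\varepsilon)\ge ce^{k/2}\log d. \tag{S6}
$$

We can also see now why Condition 2 is needed. Take $\kappa=q/8$ and set every undetected block value to $1/4-\kappa xm/\max(N,qm/2)$. Condition 3 holds with $\lambda=0$, and $\varpi$ is free of $\kappa$ when $N\ge qm/2$. Thus $\delta\le2e^{-cm}$, and the sample size would be exponential without Condition 2.

#### S3.2. The lower bound for $\lambda<1$

The map $\varpi\mapsto f_\varpi\in L_1$ is holomorphic near $[-3,3]$, so its $i$th derivative has norm at most $C^{i+1}i!$ there. Suppose two laws on $[-2,2]$ have moments of orders $1,\dots,p$ that differ by at most $\Delta$. Draw the undetected block values independently from one law or from the other. Exchanging them one at a time and using Taylor's theorem shows that the laws of $Y$ given $W$ differ in norm by at most
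$$
C^p(\Delta+m^{-p}). \tag{S7}
$$

Let $v_i=i/(4p)$ for $0\le i\le p$, and let $\ell_i$ be the Lagrange polynomials for these nodes. For complex $t$, let $F_t$ put mass $(p+1)^{-1}\sum_h\ell_i(v_h+t)$ at $v_i$. Then $F_0$ is uniform on the nodes, and $F_t$ has the same moments of orders $0,\dots,p$ as $F_0$ shifted by $t$. For $|t|\le1$,
$$
\|F_t\|\le\sum_i\frac{(5p)^p}{i!(p-i)!}\le30^p,
$$
so the Schwarz lemma gives $\|F_t-F_0\|\le2\cdot30^p|t|$.

Define the polynomial $G(u)=\{1-(1-u/q)^p\}/u$, which satisfies $|G(u)|\le C^p$ for $|u|\le2$. Put $t(x,u)=-\kappa xG(u)$ with $\kappa=C_1^{-p}$. For a large constant $C_1$, and all complex $|x|,|u|\le2$, we have $|t|\le1$ and $\|F_t-F_0\|\le1/(p+1)$. In particular $F_t$ is a probability measure at real arguments.

Draw the undetected block values independently from $F_{t(x,N/m)}$. Each $\pi_j$ depends only on the record, so Condition 3 holds with $\lambda=0$. Apply Lemma 1 to $F_t-F_0$ as a function of $(x,N/m)$, with the maximum norm, $\Lambda=2$ and $\rho=M_0=1$. This gives Condition 2 for $K\ge2e$.

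By (S7), at a cost of $(C/m)^p$ we may replace $F_t$ with $F_0$ shifted by $t$. The linear predictor is then its value under $P_0$ plus
$$
\kappa x+(N/m)\,t=\kappa x\{1-N/(qm)\}^p.
$$
Hoeffding's inequality gives $E|1-N/(qm)|^p\le(Cp/m)^{p/2}$. Therefore $\|P_J-P_0\|\le(Cp/m)^{p/2}$.

Take $p=\lfloor k/(2\log C_1)\rfloor$. For small $\varepsilon$ we have $p\ge1$ and $\kappa\ge\varepsilon^{1/2}>2\varepsilon$, so (S5) yields
$$
n^*(\varepsilon)\ge c\{m/(Cp)\}^{p/4}\log d.
$$
This is the required bound when $s/k$ exceeds a large constant. Otherwise (S6) suffices.

#### S3.3. The lower bound for $\lambda>1$

*Construction.* Put $a_0=q(1-1/\lambda)/2$ and $a=a_0m+N/\lambda$. Given $W$, draw a Poisson variable with mean $a$, conditioned to be at most $N$. Mark that many undetected block covariates, chosen uniformly.

Let $h_0$ be an infinitely differentiable density supported in $[3/16,5/16]$, and let $h_1$ be its convolution with the uniform density on $[-1/8,1/8]$. Then $h_1=4$ on the support of $h_0$. For a small constant $\kappa$, therefore,
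$$
h_\kappa=h_1+(\kappa xm/a)\,\dot h_0
$$
is a density on $[1/16,7/16]$. Independently draw unmarked values from $h_0$ and marked values from $h_\kappa$, where marked values come from $h_1$ under $P_0$. Round unmarked values down to even multiples of $2^{-m-5}$ and marked values down to odd multiples. The marks are then functions of $Z$, and rounding changes the law of $(Y,W)$ by at most $C2^{-m}$.

*Conditions 2 and 3.* A particular marking with $i$ marks has probability proportional to $a^i(N-i)!$. Suppose $U$ of the other undetected block covariates are unmarked. Then covariate $j$ is marked with conditional probability $a/(a+U+1)$, and
$$
\pi_j=\frac{(U+1)H_0+aH_1+\kappa xmH_2}{a+U+1},
$$
where $H_0,H_1,H_2$ are the images of $h_0,h_1,\dot h_0$ under the relevant rounding. To define $\pi_j$ everywhere, call an undetected value unmarked exactly when it is an even multiple of $2^{-m-5}$.

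Moving one undetected block value changes only $U$, and by at most one. It therefore moves $\pi_j$ by at most $a/\{(a+U+1)(a+U+2)\}\le1/a$ in total variation. Hence $\sum_lc_{jl}(w)\le N/a\le\lambda$ for every record.

Moreover, $\pi_j$ is a holomorphic function of the additive statistic $(x,a/m,(U+1)/m)$. It is bounded within distance $a_0/4$ of $[0,1]\times[a_0,2]\times[0,1]$. Lemma 1 gives Condition 2 with $K$ depending only on $q$ and $\lambda$.

*Distance between the laws.* We may assume that $m$ is large. Outside an event of probability $e^{-cm}$ we have $N\ge3qm/4$, and then $N-a\ge a_0m/2$. Fix such a record, and let $T$ be $\kappa xm$ plus the sum of the unrounded undetected block values. Before rounding, $\varpi$ is the same function of $(T,W)$ under $P_J$ and $P_0$, so it suffices to compare the laws of $T$.

Let $\varphi_0$ and $\chi$ be the characteristic functions of $h_0$ and of the uniform density. Put $E_N(z)=\sum_{i\le N}z^i/i!$. The characteristic function of $T$ is
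$$
\varphi_0(t)^N\,e^{\mathrm it\kappa xm}\,\frac{E_N\{a\chi(t)-\mathrm it\kappa xm\}}{E_N(a)}. \tag{S8}
$$
If $E_N$ in the numerator is replaced by the exponential function, (S8) becomes free of $\kappa$. For $|t|\le1$ and $\kappa\le a_0^2/64$, this replacement costs at most
$$
\frac{e^a}{E_N(a)}\,e^{\kappa m}\,\mathrm{pr}\{\mathrm{Poisson}(a+\kappa m)>N\}\le Ce^{-a_0^2m/64}.
$$
Here we used the bound $\mathrm{pr}\{\mathrm{Poisson}(v)\ge N\}\le\exp\{-(N-v)^2/(2N)\}$ for $v\le N$, both for the probability and for $E_N(a)$.

For $|t|>1$ and small $\kappa$, the characteristic functions of the marked and unmarked values have modulus at most $\min(1-c,C/|t|)$. Conditioning on the marks shows that (S8) has modulus at most the $N$th power of this bound, whose integral over $|t|>1$ is at most $Ce^{-cm}$.

The two characteristic functions thus differ by at most $Ce^{-cm}$ in $L_1$. Both laws of $T$ are supported in $[0,2m]$, so Fourier inversion bounds their distance by $Cme^{-cm}$. Consequently $\|P_J-P_0\|\le Ce^{-cm}$, and (S5) gives $n^*(\varepsilon)\ge ce^{cs}\log d$ for $\varepsilon<\kappa/2$. Together with (S6), this proves the lower bound. ∎

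#### S3.4. Proof of the Corollary

Let $\lambda<1$. If $\log s=o(\log n)$, the second term in Theorem 1(i) tends to zero for each fixed $p$. Letting $p\to\infty$ gives uniform consistency. If instead $s\ge n^\alpha$ along a subsequence for some $\alpha>0$, fix $k$ large enough that $c\alpha k>1$. Theorem 2 then gives $n^*(e^{-k})>n$ eventually along that subsequence. For $\lambda>1$, use the lower bound at $\varepsilon=\varepsilon_0$. ∎

### S4. Proof of Theorem 3

We keep the setting of Section S3.1. In both constructions the normalizing factors depend only on the record, and are absorbed in $H(w)$ in (3).

#### S4.1. Proof of (i)

Choose distinct points $v_{hi}\in[0,1/4]$ for $0\le h,i\le p$. Set $t(v_{hi})=h/p$, and $t=0$ elsewhere. For real $y$, define weights $\omega_y$ on these points by
$$
\frac{\partial^b}{\partial u^b}\sum_ve^{ut(v)}\{v^a\omega_y(v)-(v-y/u)^a\}\Big|_{u=q}=0\qquad(0\le a,b\le p). \tag{S9}
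$$
This linear system is invertible, by the Vandermonde determinant first in $h$ and then in $i$. Its solution is polynomial in $y$, with $\omega_0=1$. For a small $\kappa\le q$ depending on $p$, the weights $\omega_{\kappa x}$ are positive and their logarithms are 1-Lipschitz in $x\in[0,1]$.

Draw the undetected block values independently, with masses proportional to $e^{t(v)N/m}\omega_{\kappa x}(v)$. Since $N$ is a sum of indicators, this model is pairwise. The Remark applies with $\Lambda=2$ and $\lambda=0$, so $K=11$ suffices.

Let $u=N/m\ge q/2$. By (S9), the first $p$ moments of this law are within $C_p|u-q|^{p+1}$ of those of the law for $\kappa=0$ shifted by $-\kappa x/u$. That shift cancels $\kappa x$ in $\varpi$ exactly. By (S7) and Hoeffding's inequality, $\|P_J-P_0\|\le C_pm^{-p/2}$. Now apply (S5). ∎

#### S4.2. Proof of (ii)

We use an anisotropic version of the mean-field Heisenberg model; see Kirkpatrick and Meckes (2013) for the isotropic one. Attach a unit vector $\sigma_j\in\mathbb R^3$ to each undetected block covariate. Put $\Sigma=\sum_j\sigma_j$ and $y=8\kappa x$, with $\kappa\le1/8$. Relative to independent uniform vectors, give the $\sigma_j$ a density proportional to
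$$
\exp\{\lambda(\Sigma_2^2+\Sigma_3^2)/(2m)-\lambda y\Sigma_1\}.
$$
Let $Z_j\in[0,1/2)$ be a one-to-one Borel function of $\sigma_j$ that is within $e^{-m}$ of $(1+\sigma_{j1})/8$. Such a function is obtained by rounding and then encoding $\sigma_j$ in the remaining digits. Set $\sigma_j=0$ outside its range.

This model is pairwise, and the potentials within the block are bounded by $\lambda/m$. The Remark gives Condition 3, and gives Condition 2 with $\Lambda=3\lambda$, so $K=17\lambda$ suffices.

Under the uniform law, with expectation $E_0$, the coordinate $\Sigma_1$ is uniform on $[-|\Sigma|,|\Sigma|]$ given $|\Sigma|$. In our model its density is therefore proportional to
$$
e^{-\lambda(t+ym)^2/(2m)}\,\Psi(|t|),\qquad
\Psi(t)=E_0\{e^{\lambda|\Sigma|^2/(2m)}|\Sigma|^{-1}1(|\Sigma|>t)\}.
$$
Choose $q'\in(3/\lambda,q)$. Outside an event of probability $e^{-cm}$ we have $N\ge q'm$. For a small fixed $h>0$, the inequality $\lambda\Sigma_1^2/(2m)\ge h\Sigma_1-mh^2/(2\lambda)$ and the expansion $\log(\sinh h/h)=h^2/6+O(h^4)$ give
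$$
\Psi(0)\ge m^{-1}e^{-mh^2/(2\lambda)}(\sinh h/h)^N\ge m^{-1}e^{c_1m}
$$
for some $c_1>0$.

A uniform unit vector $\sigma$ satisfies $E|v+\sigma|^{-1}=1/\max(1,|v|)$, so $E_0|\Sigma|^{-1}\le1$. With $\rho^2=c_1/\lambda$, it follows that $\Psi(0)-\Psi(\rho m)\le e^{c_1m/2}$. Thus $\Psi/\Psi(0)$ is at most 1 everywhere and at least $1-me^{-c_1m/2}$ on $[0,\rho m]$.

If $8\kappa\le\rho/2$, the law of $\Sigma_1+ym$ is consequently within $Ce^{-cm}$ of the centred normal law with variance $m/\lambda$, under both $P_J$ and $P_0$. Up to an error $e^{-m}$, the linear predictor is $(\Sigma_1+ym)/(8m)$ plus a function of the record that is free of $\kappa$. Hence $\|P_J-P_0\|\le Ce^{-cm}$, and (S5) completes the proof. ∎
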